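# The Exact Limits of Discounted Reinforcement Learning with Optimized Certainty Equivalents of Restricted Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted reinforcement learning with a generative model under a recursive optimized certainty equivalent (OCE) whose utility $u$ does not have full domain. Mortensen and Talebi showed that such objectives, apart from the expectation, are not PAC-learnable for large discount factors. We determine exactly how well they can be learned, for every such utility and every discount factor $\gamma$. With $H=1/(1-\gamma)$, the minimax error converges to $H-v$ for policy learning and to $(H-v)/2$ for value learning, where $v$ solves an explicit scalar equation. These limits vanish if and only if $H$ is at most a critical horizon determined by $u$.

Above the critical horizon, we find the rate of convergence to the limit, up to constants for values and up to one logarithm for policies. The rate does not deteriorate as $\gamma\to1$. If $u$ is bounded below on its domain, coming within $\Delta$ of the limit takes order $1/\Delta$ samples rather than $1/\Delta^2$. At and below the critical horizon, we also give nearly matching bounds. At the critical horizon itself, learning is always possible but can be arbitrarily slow.

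## 1 Introduction

Optimized certainty equivalents [1] describe risk aversion through a concave utility $u$. Applying an OCE at every step of a Markov decision process (MDP) gives a recursive objective that satisfies a Bellman equation. A utility that equals $-\infty$ below some level expresses a hard limit on losses. Logarithmic and power utilities are of this kind, as is the utility that mixes the mean with the worst case.

Mortensen and Talebi [2] proved that every full-domain utility gives a PAC-learnable problem. They also proved that every other utility, unless its OCE is the expectation, gives an unlearnable problem for some discount factor and accuracy. Their argument hides a very unlikely transition to a bad state.

In applications the discount factor and the accuracy are given. We therefore ask how far this impossibility extends, and what learning costs where it stops.

### 1.1 Main Contributions

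Let $H=1/(1-\gamma)$, $\xi=-\inf\operatorname{dom}(u)$ and $\zeta=\sup\{t\ge0:u(t)=t\}$.

**The exact limits.** Arbitrary accuracy is achievable if and only if $H\le\xi+\zeta$. Otherwise, let $v>\xi$ solve
$$v=1+\gamma\big(\xi+u(v-\xi)\big).$$
The minimax errors then converge to $H-v$ for policies and $(H-v)/2$ for values (Theorem 3). The model-based algorithm of [2] misses the second limit by a factor of at least two.

**The cost of approaching them.** Suppose $H>\xi+\zeta$ and the OCE is not the essential infimum. With $T$ samples and confidence $1-\delta$, the minimax value error is
$$\frac{H-v}{2}+\Theta\!\left(\omega\Big(\frac{SA\log(SA/\delta)}{T}\Big)\right),$$
where
$$\omega(p):=\inf_{0\le\theta\le\xi}\big\{\xi-\theta+p\,(1+|u(-\theta)|)\big\}.\tag{1}$$
The excess policy error has the same order up to the logarithm (Theorems 1, 4 and 5). The constants are uniform as $\gamma\to1$. Every sample complexity exponent in $[1,\infty)$ occurs.

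**The learnable range.** For $H\le\xi+\zeta$, we determine the sample complexity up to logarithms and a constant rescaling of the accuracy (Theorems 2 and 6).

### 1.2 Related Work

**Risk-sensitive RL.** The closest results are Theorems 2 and 3 of [2], which we discuss in Section 5. Generative-model bounds are also known for recursive CVaR [3] and recursive entropic risk [4, 5]. Both have full-domain utilities. The essential infimum is studied as worst-path RL in [3, 6], and the bounds of [3] depend on the smallest positive transition probability. Online and offline episodic problems with OCEs are treated in [7, 8]. We know of no earlier determination of the limiting error for restricted domains, or of the rate at which it is approached.

**Techniques.** Hiding a small mass is a classical obstruction to inference [9], and one-sided inference often survives it [10]. Confidence bounds for risk measures are obtained from confidence bands for distribution functions in [11, 12]. Our monotone policy updates follow Sidford et al. [13]. The main new ingredient is Lemma 3, which shows that distributions with substantial sampling noise are correspondingly less sensitive to hidden mass.

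## 2 Setting: RL under Recursive OCE

**Notations.** We write $x_+=\max\{x,0\}$, $\|\cdot\|$ for the maximum norm, and $u'_+$ for the right derivative. All distributions have finite support.

### 2.1 Optimized Certainty Equivalents

A utility is a closed, concave, nondecreasing function $u:\mathbb R\to[-\infty,\infty)$ with $u(0)=0$ and $1\in\partial u(0)$. Its OCE is
$$\rho(X)=\sup_\eta\{\eta+\mathbb E\,u(X-\eta)\}.$$
We write $\rho(F)$ when $X$ has distribution function $F$. The OCE is monotone, commutes with adding constants, and satisfies $\min X\le\rho(X)\le\mathbb EX$.

Let $\mathbb U_2$ be the set of utilities with $\xi<\infty$ and $\zeta<\infty$. These are exactly the utilities in the impossibility theorems of [2]. **We assume $u\in\mathbb U_2$ throughout.** Define
$$g(t)=t-u(t),\qquad\psi(w)=g\big((w-\xi)_+\big).$$
The function $g$ is convex and nonnegative, and it is nonincreasing on $(-\infty,0]$. On $[0,\infty)$ it is nondecreasing, $1$-Lipschitz and unbounded, and it vanishes exactly on $[0,\zeta]$.

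For $X\in[0,w]$, the supremum defining $\rho$ is attained at some $\eta\in[0,w]$. Its objective can be written as
$$J(\eta)=\mathbb EX-\mathbb E\,g(X-\eta)=w-g(w-\eta)-\mathbb Ef_\eta(X),\tag{2}$$
where
$$f_\eta(x):=u(w-\eta)-u(x-\eta).$$
The function $f_\eta$ is nonnegative and nonincreasing on $[0,w]$. By concavity, the same holds for $f_\eta-f_y$ when $y\le\eta$, wherever these are finite.

Directly from (1), $\omega(0+)=0$ and
$$p\le\omega(p)\le\omega(tp)\le t\,\omega(p)\qquad(p>0,\ t\ge1).\tag{3}$$

### 2.2 Discounted Markov Decision Processes

An MDP has $S$ states, $A$ actions, known rewards $R(s,a)\in[0,1]$, unknown transitions $P_{s,a}$, and discount factor $\gamma\in(0,1)$. Let $\rho_{s,a}(V)$ be the OCE of $V(s')$ for $s'\sim P_{s,a}$. As in [2],
$$Q^*(s,a)=R(s,a)+\gamma\rho_{s,a}(V^*),\qquad V^*(s)=\max_aQ^*(s,a).$$
The value $V^\pi$ of a stationary deterministic policy is the fixed point of the monotone $\gamma$-contraction
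$$(\mathcal T^\pi V)(s)=R(s,\pi(s))+\gamma\rho_{s,\pi(s)}(V).$$
All values lie in $[0,H]$.

The map $\Phi(w)=1+\gamma(w-\psi(w))$ is a concave, nondecreasing $\gamma$-contraction of $[0,\infty)$. Let $v=v_\gamma\in[1,H]$ be its fixed point, and put
$$G:=H-v=\gamma H\psi(v).\tag{4}$$
If $H\le\xi+\zeta$, then $v=H$ and $G=0$. If $H>\xi+\zeta$, then (4) forces $\xi+\zeta<v<H$.

The number $v_\gamma$ is nondecreasing in $\gamma$. Moreover, $\gamma\psi(v)=1-(1-\gamma)v\le\gamma$. Hence $v\le\bar v$, where $\bar v$ solves $\psi(\bar v)=1$ and depends only on $u$.

### 2.3 Learning Performance

Fix $S\ge4$, $A\ge2$ and $\delta\in(0,1/10]$. An algorithm may randomize and makes at most $T$ adaptively chosen calls to the generative model.

**Definition 1 (minimax errors).** Let $\mathcal E_{\rm val}(T)$ be the infimum of all $\varepsilon$ for which some algorithm, on every MDP, outputs $Q$ with $\|Q-Q^*\|\le\varepsilon$ with probability at least $1-\delta$. Define $\mathcal E_{\rm pol}(T)$ in the same way for algorithms that output a stationary deterministic policy $\pi$, with error $\|V^*-V^\pi\|$.

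We write $p_T=SA\log(SA/\delta)/T$.

## 3 Capped Pessimistic Value Iteration

The algorithm replaces each empirical distribution by a slightly worse one.

**Lemma 1.** Let $\lambda,p,\delta'\in(0,1]$. From $N$ independent samples of a distribution $F$ on $[0,w]$, one can compute a distribution $\widetilde F$ on $[0,w]$ with either of the following guarantees, each holding with probability at least $1-\delta'$. The constant $C_0$ is universal.

- **(a)** If $N\ge C_0\lambda^{-2}p^{-1}\log(2/\delta')$, then $F\le\widetilde F\le(1+\lambda)F+p$.
- **(b)** If $N\ge C_0p^{-1}\log(2/(p\delta'))$, then $F\le\widetilde F\le F+\sqrt{pF}+p$.

The proof is in Appendix A. In both cases $\rho(\widetilde F)\le\rho(F)$, by stochastic dominance.

**Algorithm 1.** The input includes caps $0=w_0\le w_1\le\dots\le w_K\le H$. Set $V_0=0$ and $Q_0=0$, and let $\pi_0$ be arbitrary. For $k=0,\dots,K-1$:

1. For each $(s,a)$, draw fresh samples of $V_k(s')$ with $s'\sim P_{s,a}$. Form $\widetilde F$ by Lemma 1 and set $\ell_k(s,a)=\rho(\widetilde F)$.
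2. Set $Q_{k+1}=\min\{w_{k+1},\,R+\gamma\ell_k\}$.
3. At states where $\max_aQ_{k+1}(s,a)>V_k(s)$, let $V_{k+1}(s)$ be this maximum and $\pi_{k+1}(s)$ a maximizer. At other states, keep the old value and action.

Return $\pi_K$ and $Q_K+(H-w_K)/2$.

**Lemma 2.** Suppose that for all $k,s,a$,
$$0\le\rho_{s,a}(V_k)-\ell_k(s,a)\le\kappa_k,\qquad w_{k+1}\le\big(1+\gamma(w_k-\kappa_k)\big)_+.$$
Then the policy error is at most $H-w_K$, and the value error is at most $(H-w_K)/2$.

*Proof.* By construction, $0\le V_k\le w_k$ and $V_k\le V_{k+1}$. We show by induction that
$$V_k\le\mathcal T^{\pi_k}V_k,\qquad Q_k\le Q^*\le Q_k+H-w_k.$$
These inequalities imply $V_k\le V^{\pi_k}\le V^*\le V_k+H-w_k$, and so they prove the lemma. They hold for $k=0$.

In either branch of Step 3,
$$V_{k+1}\le\mathcal T^{\pi_{k+1}}V_k\le\mathcal T^{\pi_{k+1}}V_{k+1}.$$
Also, $Q_{k+1}\le Q^*$ because $V_k\le V^*$.

If $Q_{k+1}(s,a)=w_{k+1}$, the remaining inequality is $Q^*(s,a)\le H$. Otherwise $w_{k+1}>0$, and
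$$\begin{aligned}Q^*(s,a)&\le R(s,a)+\gamma\big(\rho_{s,a}(V_k)+H-w_k\big)\\&\le Q_{k+1}(s,a)+H-1-\gamma(w_k-\kappa_k)\\&\le Q_{k+1}(s,a)+H-w_{k+1}.\qquad\square\end{aligned}$$

## 4 Sample Complexity Analysis

**Theorem 1 (above the critical horizon).** Let $\gamma_0\in(0,1)$ satisfy $1/(1-\gamma_0)>\xi+\zeta$. There is $C=C(u,\gamma_0)$ such that for all $\gamma\in[\gamma_0,1)$ and all $T$ with $p_T\le1$,
$$\mathcal E_{\rm val}(T)\le\frac G2+C\omega(p_T),\qquad\mathcal E_{\rm pol}(T)\le G+C\omega(p_T).$$

For $H\le\xi+\zeta$ and $e>0$, define
$$\Lambda(e)=1+\sup\big\{g(H-y)\,|u(-y)|:\ y\in[0,H],\ g(H-y)\ge e\big\},$$
with $\sup\emptyset=0$. The constraint gives $y\le H-\zeta-e\le\xi-e$. Thus $\Lambda(e)$ is finite, and it is bounded in $e$ if $H<\xi+\zeta$.

**Theorem 2 (up to the critical horizon).** If $H\le\xi+\zeta$ and $\varepsilon\in(0,1]$, both errors are at most $\varepsilon$ with
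$$T=\widetilde O\!\left(\frac{SA}{\varepsilon^2}\,\Lambda\Big(\frac{\varepsilon}{4H}\Big)\right).$$
Here $\widetilde O$ hides constants depending on $u$, and logarithms of $S$, $A$, $1/\delta$, $1/\varepsilon$ and $\Lambda(\varepsilon/4H)$.

### 4.1 Examples and Comparison with Existing Bounds

The upper bounds of [2] involve $|u(-H)|$, which is infinite for every utility in Table 1. For these utilities, every discount factor lies above the critical horizon. The last column is tight by Theorem 4.

| Utility $u(t)$ on its domain | Equation for $v$ | Samples for value error $G/2+\Delta$ |
|---|---|---|
| $bt$ for $t\ge0$, with $0<b<1$ | $v=1/(1-\gamma b)$ | $\Delta^{-1}$ |
| $\log(1+t)$ for $t>-1$ | $v=1+\gamma(1+\log v)$ | $\Delta^{-1}\log(1/\Delta)$ |
| $\frac{1-(1+t)^{-m}}{m}$ for $t>-1$, with $m>0$ | $v=1+\gamma\big(1+\frac{1-v^{-m}}m\big)$ | $\Delta^{-(1+m)}$ |

*Table 1: Orders for small $\Delta$, in units of $SA\log(SA/\delta)$. The first OCE is $b\,\mathbb EX+(1-b)\operatorname{ess\,inf}X$.*

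The absence of $H$ from the last column should be read together with the size of $G$. Maximizing the immediate reward loses at most $H-1$ and needs no data. Under logarithmic utility $\bar v<3.15$, so no amount of data brings the worst-case loss down to $H-3.15$.

### 4.2 Proof of Theorem 1

Set
$$r=\frac{v_{\gamma_0}-\xi-\zeta}{3},\qquad L=\max\{1,u'_+(r-\xi)\},\qquad\lambda=\min\Big\{\frac{g(\zeta+r)}{L\bar v},\frac r{2\bar v^2}\Big\}.$$
These are positive and finite, and depend only on $(u,\gamma_0)$. Also $\lambda\le1$ and $v\ge\xi+\zeta+3r$.

The next lemma shows that a constant relative error $\lambda$ in the distribution function costs nothing at $w=v$. This is the source of the fast rates.

**Lemma 3.** Let $w\in[0,v]$, and let $F,\widetilde F$ be distributions on $[0,w]$ with $\widetilde F\le(1+\lambda)F+p$. Then
$$\rho(F)-\rho(\widetilde F)\le\psi(w)+v\,\omega(p)+\frac{v-w}{2v}.$$

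*Proof.* Let $X\sim F$, and let $\eta\in[0,w]$ maximize $J$ in (2). Fix $\theta\in[0,\xi]$ with $u(-\theta)$ finite, and put $\eta'=\min\{\eta,\theta\}$.

The function $f_{\eta'}$ is continuous and nonincreasing, with values in $[0,v+|u(-\theta)|]$. Integrating the hypothesis over its superlevel sets gives
$$\mathbb E_{\widetilde F}f_{\eta'}\le(1+\lambda)\mathbb Ef_{\eta'}+p\,(v+|u(-\theta)|).$$
Using $\eta'$ in the supremum for $\rho(\widetilde F)$, we obtain
$$\rho(F)-\rho(\widetilde F)\le D+p\,(v+|u(-\theta)|),\qquad D:=J(\eta)-J(\eta')+\lambda\mathbb Ef_{\eta'}.$$
We claim that
$$D\le g\big((w-\theta)_+\big)+\frac{v-w}{2v}.\tag{5}$$
Since $g((w-\theta)_+)\le\psi(w)+\xi-\theta$ and $v\ge1$, taking the infimum over $\theta$ then proves the lemma.

By (2) and $J(\eta)\ge0$, we have $\mathbb Ef_{\eta'}\le\mathbb Ef_\eta\le v$. Hence
$$D\le\begin{cases}\lambda v,&\eta\le\theta,\\ g(w-\theta)-g(w-\eta)+\lambda v,&\eta>\theta.\end{cases}\tag{6}$$

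**Case (i): $w\le v-r$.** Here $\lambda v\le r/(2v)\le(v-w)/(2v)$, so (6) gives (5).

**Case (ii): $w>v-r$ and $\eta\le\xi+r$.** Both $g(w-\theta)$ and $g(w-\eta)$ are at least $g(\zeta+r)\ge\lambda v$. So (6) gives $D\le g(w-\theta)$.

**Case (iii): $w>v-r$ and $\eta>\xi+r$.** Now $\eta'=\theta$. Since $J(\eta)$ is finite, $X\ge\eta-\xi>r$ almost surely. Thus $X-\theta>r-\xi$, and
$$\lambda f_\theta(X)\le\lambda L(w-X)\le g(w-\theta)\,\frac{w-X}{w}.$$
For $X\le\theta$, we have $g(X-\theta)\le g(X-\eta)$. Using this, and then convexity of $x\mapsto g((x-\theta)_+)$,
$$J(\eta)-J(\theta)=\mathbb E[g(X-\theta)-g(X-\eta)]\le\mathbb E\,g\big((X-\theta)_+\big)\le g(w-\theta)\,\frac{\mathbb EX}{w}.$$
Adding the two bounds gives $D\le g(w-\theta)$. $\square$

*Proof of Theorem 1.* Let $\alpha=1-\frac1{2v}$ and $\beta=1-\frac1{4v}$. Define
$$\Delta_0=v,\qquad\Delta_{k+1}=\min\{v,\ \alpha\Delta_k+v\,\omega(\beta^k)\},\qquad w_k=v-\Delta_k.$$
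By induction $\Delta_k$ is nonincreasing, so the $w_k$ are valid caps.

In round $k$, use Lemma 1(a) with $p=\beta^k$ and $\delta'=2^{k-K}\delta/(SA)$. Each round uses fresh samples, so all the bands hold with probability at least $1-\delta$. On this event, Lemma 3 allows
$$\kappa_k=\psi(w_k)+v\,\omega(\beta^k)+\frac{\Delta_k}{2v}.$$
Concavity of $\Phi$, with $\Phi(0)=1$ and $\Phi(v)=v$, gives $\Phi(w_k)\ge v-(1-1/v)\Delta_k$. Therefore
$$1+\gamma(w_k-\kappa_k)\ge v-\alpha\Delta_k-v\,\omega(\beta^k).$$
Lemma 2 applies, with $H-w_K=G+\Delta_K$. By (3),
$$\Delta_K\le v\alpha^K+v\sum_{j=0}^{K-1}\alpha^j\omega(\beta^{K-1-j})\le\Big(v+\frac v{1-\alpha/\beta}\Big)\omega(\beta^{K-1})\le5v^2\omega(\beta^{K-1}).$$

The sum $\sum_j(j+2)\beta^j$ is bounded in terms of $\bar v$. Hence the total number of samples is at most $C_1\beta^{1-K}SA\log(SA/\delta)$, for some $C_1=C_1(u,\gamma_0)\ge1$.

If $C_1p_T\le1$, take the largest $K$ with $\beta^{K-1}\ge C_1p_T$. This respects the budget, and $\beta^{K-1}\le2C_1p_T$ gives $\Delta_K\le10C_1\bar v^2\omega(p_T)$. If $C_1p_T>1$, take $K=0$, for which $\Delta_0\le C_1\bar v\,\omega(p_T)$. $\square$

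The proof of Theorem 2 is in Appendix B.

## 5 Impossibility Results

Let $X_{q,w}$ equal $0$ with probability $q$ and $w$ otherwise. Let $s^B$ be an absorbing state with reward $0$. A *loop with leak $q$* is an action with reward $1$ that moves to $s^B$ with probability $q$ and otherwise stays in place. Repeating a loop with no leak has value $H$.

**Lemma 4.** Let $H>\xi+\zeta$ and
$$c_*=\gamma\,\frac{\psi(v)}{v-\xi}\,\frac{v-1}{v}.$$
For $q\in(0,1]$ and $w\in[0,v]$,
$$1+\gamma\rho(X_{q,w})\le v-c_*\omega(q).\tag{7}$$
The value of repeating a loop with leak $q$ is also at most $v-c_*\omega(q)$.

*Proof.* By monotonicity we may take $w=v$. Only $\eta\in[0,\xi]$ can give a finite objective. Put $c_1=\psi(v)/(v-\xi)\le1$. Convexity gives $g(v-\eta)\ge\psi(v)+c_1(\xi-\eta)$. So (2) yields
$$v-\rho(X_{q,v})\ge\psi(v)+c_1\inf_{\eta\in[0,\xi]}I(\eta),$$
where
$$I(\eta):=\xi-\eta+q\big(u(v-\eta)+|u(-\eta)|\big).$$
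Since $|u(-\eta)|\ge\eta$, we have $I(\eta)\ge q(\xi+u(v-\xi))\ge q(v-1)$. Also $\omega(q)\le I(\eta)+q$. Together these give $I(\eta)\ge\frac{v-1}{v}\omega(q)$, and (7) follows from $\Phi(v)=v$.

The value of the loop is the fixed point of the monotone contraction $w\mapsto1+\gamma\rho(X_{q,w})$. By (7), this map sends $[0,v]$ into $[0,v-c_*\omega(q)]$. $\square$

We have $c_*=0$ only if $v=1$. This means that $\xi=0$ and $u=0$ on $[0,\infty)$, so that $\rho$ is the essential infimum. In every other case, $v_{\gamma_0}\le v\le\bar v$ bounds $c_*$ away from zero uniformly over $\gamma\ge\gamma_0$, with $\gamma_0$ as in Theorem 1.

**Theorem 3 (exact limits).** For every $u\in\mathbb U_2$ and $\gamma\in(0,1)$,
$$\lim_{T\to\infty}\mathcal E_{\rm val}(T)=\frac G2,\qquad\lim_{T\to\infty}\mathcal E_{\rm pol}(T)=G.$$
In particular, each problem is PAC-learnable at all accuracies if and only if $H\le\xi+\zeta$.

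*Proof.* Theorems 1 and 2 give the upper bounds. For the lower bounds, assume $G>0$. Consider a state at which every action is a loop, and let $q=1/(4T)$.

For value learning, compare the MDP with no leaks to the MDP where every action has leak $q$. Their Q-values differ by at least $G$.

For policy learning, compare the MDP where only action 1 has no leak to the MDP where only action 2 has no leak. All other leaks equal $q$. A wrong choice loses at least $G$.

In each comparison, the laws of the transcripts are within total variation distance $1/4$. If $\varepsilon<G/2$ for values, or $\varepsilon<G$ for policies, the two success events are disjoint. They cannot both have probability at least $9/10$. $\square$

**Remark 1.** With a sufficiently small leak, the empirical MDP has no leak with high probability. The plug-in estimate of [2], run to convergence, then returns $H$, while the true value is at most $v$. Its worst-case value error is thus at least $G$ for every sample size.

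**Remark 2.** The construction in [2] uses the hidden transition once, and its gap tends to $\gamma\psi(H)$ as the leak vanishes. The proofs there display the gap $\gamma(H-\xi)$, which omits the term $u(H-\xi)$. This does not affect their qualitative statements. Repeating the hidden transition matters: in the first row of Table 1, $G/(\gamma\psi(H))=v$, which tends to $H$ as $b\to1$.

## 6 Lower Bounds

In Theorems 4 and 5, $\gamma_0$, $\gamma$ and $T$ are as in Theorem 1, and $c=c(u,\gamma_0)>0$. We exclude the essential infimum, for which $G=H-1$ and both limits are attained without samples.

### 6.1 Value Learning Lower Bound

**Theorem 4.** $\mathcal E_{\rm val}(T)\ge G/2+c\,\omega(p_T)$.

*Proof.* Put
$$n=(S-2)A\ge4,\qquad q=\frac n{4T}\log\frac n{32\delta}.$$
Since $n\ge SA/2$ and $n/(32\delta)\ge5/4$, we have $p_T/160\le q\le1/4$.

For $\nu\in\{0,1\}^n$ and $q_0\ge0$, define an MDP $M_{\nu,q_0}$ as follows. It contains $s^B$ and a state $s^G$ whose actions are loops with leak $q_0$. Each of the remaining $n$ pairs $z$ has reward $1$. It moves to $s^B$ with probability $q\nu_z$, and to $s^G$ otherwise.

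Take $q_0=\delta/(4T)$. Then:

- if $\nu_z=0$, we have $Q^*(z)=H$ in $M_{\nu,0}$;
- if $\nu_z=1$, Lemma 4 gives $Q^*(z)\le v-c_*\omega(q)$ in $M_{\nu,q_0}$.

Suppose an algorithm achieves an accuracy $\varepsilon$ with $2\varepsilon<G+c_*\omega(q)$. Its transcripts in $M_{\nu,0}$ and $M_{\nu,q_0}$ are within total variation distance $\delta/4$. So, when run in $M_{\nu,0}$, its output $Q$ is accurate for both MDPs with probability at least $1-2.25\delta$. On that event,
$$\nu_z=0\iff Q(z)\ge H-\varepsilon,$$
and the output determines all of $\nu$.

Now draw $\nu$ uniformly and run the algorithm in $M_{\nu,0}$. Let $N_z$ count the calls to $z$. Let $Z$ be the set of those among the $n$ pairs at which $s^B$ was never observed.

The likelihood factorizes over pairs, also under adaptive sampling. Given the transcript, the labels are therefore independent. For $z\in Z$, the posterior probability of $\nu_z=1$ is
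$$b_z=\frac{(1-q)^{N_z}}{1+(1-q)^{N_z}}\le\frac12.$$
Any guess of $\nu$ is correct with conditional probability at most $\exp(-\sum_{z\in Z}b_z)$.

With probability at least $1/2$, at least half of the labels are zero, and then $|Z|\ge n/2$. On this event, Jensen's inequality gives
$$\sum_{z\in Z}b_z\ge\frac{|Z|}2(1-q)^{T/|Z|}\ge\frac n4\exp\Big(-\frac{4qT}{n}\Big)=8\delta.$$
The guess thus fails with probability at least $\frac12(1-\exp(-8\delta))\ge2.4\delta$, a contradiction. Finally, $\omega(q)\ge\omega(p_T)/160$ by (3). $\square$

### 6.2 Policy Learning Lower Bound

**Lemma 5.** Let $j\ge0$ be an integer and $d>0$, with $(j+1)^2d\le1/2$. Suppose that $n$ pairs of an MDP $M_0$ each move to $s^B$ with probability $(j+1)^2d$, and otherwise move to one fixed successor. Obtain $M_z$ by lowering this probability to $j^2d$ at the pair $z$ only. If $T\le n/(144d)$, the laws of the transcripts satisfy
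$$\frac1n\sum_z\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\frac14.$$

*Proof.* Let $N_z$ count the calls to $z$. If $j=0$, couple the two runs until the first transition from $z$ to $s^B$. This gives $\mathrm{TV}\le\min\{1,d\,\mathbb E_0N_z\}$.

If $j\ge1$, each call to $z$ contributes relative entropy at most
$$\frac{(2j+1)^2d^2}{j^2d(1-j^2d)}\le18d,$$
and we apply the chain rule and Pinsker's inequality.

In both cases $\mathrm{TV}\le3\sqrt{d\,\mathbb E_0N_z}$. By concavity, the average over $z$ is at most $3\sqrt{dT/n}\le1/4$. $\square$

If these $n$ pairs consist of all actions at $n/A$ states, Lemma 5 implies
$$\frac1n\sum_{z=(s,a)}\mathbb P_z\big(\pi(s)=a\big)\le\frac1A+\frac14\le\frac34.\tag{8}$$

**Theorem 5.** $\mathcal E_{\rm pol}(T)\ge G+c\,\omega(SA/T)$.

*Proof.* In $M_0$, let all $n=(S-1)A$ pairs outside $s^B$ be loops with leak $d=n/(144T)$. Apply Lemma 5 with $j=0$. In $M_{(s,a)}$ we have $V^*(s)=H$. By Lemma 4, any policy with $\pi(s)\ne a$ loses at least $G+c_*\omega(d)$. By (8), this happens with probability at least $1/4$ in one of these MDPs. Now use (3) and $d\ge SA/(288T)$. $\square$

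### 6.3 Lower Bound up to the Critical Horizon

**Theorem 6.** Let $H\le\xi+\zeta$ and $0<\varepsilon\le\gamma/6$. There is $c=c(u,\gamma)>0$ such that any algorithm achieving accuracy $\varepsilon$, for values or for policies, needs
$$T\ge c\,\frac{SA}{\varepsilon^2}\,\Lambda\Big(\frac{3\varepsilon}\gamma\Big).$$

The proof is in Appendix C.

### 6.4 Discussion of Bounds

All three regimes occur for the power utility $u(t)=\frac\xi m\big(1-(1+t/\xi)^{-m}\big)$ with $\xi>1$. Up to logarithms, the sample complexities are:

- $SA\,\varepsilon^{-2}$ for $H<\xi$;
- $SA\,\varepsilon^{-\max\{2,\,1+m/2\}}$ for $H=\xi$;
- $SA\,\Delta^{-(1+m)}$ for $H>\xi$, where $\Delta$ is the distance to the positive limit.

For the second claim, note that $g(x)\asymp x^2$ and $|u(x-\xi)|\asymp x^{-m}$ as $x\downarrow0$.

No rate holds for all utilities at the critical horizon. Take $H=\xi>1$ and $u=0$ on $[0,\infty)$. Then $\Lambda(e)\ge e\,|u(e-\xi)|$ for small $e$. Since a concave utility may diverge arbitrarily fast at $-\xi$, the sample complexity is finite but can grow arbitrarily fast as $\varepsilon\downarrow0$.

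## 7 Concluding Remarks

We determined the best achievable accuracy for every utility covered by the impossibility results of [2], together with the cost of approaching it. Two questions remain. The policy bounds above the critical horizon differ by a factor of $\log(SA/\delta)$ in the sample size. Also, our constants are uniform as $\gamma\to1$ but not as $H\downarrow\xi+\zeta$, so the crossover between the critical rate and the rate above it is not described.

## Appendix A: Proof of Lemma 1

By the quantile transform, we may write the empirical distribution function as $\widehat F=U\circ F$, where $U$ is the empirical distribution function of $N$ uniform variables. Let $m=\lceil64/p\rceil$ and $t_j=j/m$. For $\sigma\in(0,1]$, the Chernoff bound gives
$$\mathbb P\big(|U(t_j)-t_j|>\sigma t_j\big)\le2\exp\big(-Nj\sigma^2/(3m)\big).$$

**(a)** Take $\sigma=\lambda/4$. The sum of these probabilities over $j\ge1$ is geometric, and it is at most $\delta'$ if $C_0$ is large enough. Outside the exceptional event, monotonicity gives $|U(t)-t|\le\sigma t+2/m$ for all $t\in[0,1]$. On $[0,w]$, set
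$$\widetilde F=\min\Big\{1,\frac{\widehat F+2/m}{1-\sigma}\Big\}.$$
Then
$$F\le\widetilde F\le\frac{(1+\sigma)F+4/m}{1-\sigma}\le(1+\lambda)F+p.$$

**(b)** Take $\sigma=j^{-1/2}$ at $t_j$. The total failure probability is at most $2m\exp(-N/(3m))\le\delta'$. Outside this event, $|\sqrt{U(t_j)}-\sqrt{t_j}|\le m^{-1/2}$ for all $j$. Hence $|\sqrt{U(t)}-\sqrt t|\le2m^{-1/2}$ for all $t$. On $[0,w]$, set
$$\widetilde F=\min\Big\{1,\big(\widehat F^{1/2}+2m^{-1/2}\big)^2\Big\}.$$
Then $F\le\widetilde F\le(\sqrt F+4m^{-1/2})^2\le F+\sqrt{pF}+p$.

In both cases, $\widetilde F$ is extended by zero to negative arguments. $\square$

## Appendix B: Proof of Theorem 2

**Lemma 6.** Let $H\le\xi+\zeta$, $e\in(0,1]$ and $B=H+\Lambda(e)/e$. If distributions on $[0,H]$ satisfy $\widetilde F\le F+\sqrt{pF}+p$, then
$$\rho(F)-\rho(\widetilde F)\le e+pB+\sqrt p\,\Big(4H+\sqrt{8\Lambda(e)}\,\log B\Big).$$

*Proof.* Use (2) with $w=H$ and $X\sim F$, and let $\eta$ be a maximizer. If $g(H)\ge e$, choose $\theta\in[0,H]$ with $g(H-\theta)=e$. Otherwise let $\theta=0$. Put $\eta'=\min\{\eta,\theta\}$ and $f=f_{\eta'}$. Then $J(\eta)-J(\eta')\le e$ by (2), and $0\le f\le B$ by the definition of $\Lambda$.

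We claim that
$$\mathbb P(f(X)\ge t)\le8\Lambda(e)/t^2\qquad(t\ge4H).\tag{9}$$
We may assume that $\{f\ge t\}$ is a nonempty interval $[0,x]$, so that $f(x)=t$. Since $f_0(x)\le H$, continuity gives $y\in(0,\eta')$ with $f_y(x)=t/2$.

This implies $|u(-y)|\ge t/2-H\ge t/4$. Since $y<\theta$, we also have $g(H-y)\ge e$. Therefore $g(H-y)\le4\Lambda(e)/t$.

Concavity of $J$ gives $J(\eta')\ge J(y)$. Since $f-f_y$ is nonnegative and nonincreasing, (2) yields
$$\frac t2\,\mathbb P(X\le x)\le\mathbb E(f-f_y)\le g(H-y).$$
This proves (9).

Finally,
$$\rho(F)-\rho(\widetilde F)\le e+\mathbb E_{\widetilde F}f-\mathbb Ef\le e+\int_0^B\Big(p+\sqrt{p\,\mathbb P(f(X)\ge t)}\Big)\,dt.$$
Bound the probability by $1$ for $t<4H$ and by (9) otherwise. $\square$

*Proof of Theorem 2.* Take
$$e=\frac\varepsilon{4H},\qquad p=\frac{c\,e^2}{\Lambda(e)\log^2(2\Lambda(e)/e)}.$$
Since $H\le\xi+\zeta$, a sufficiently small $c=c(u)$ makes the bound in Lemma 6 at most $2e$.

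Run Algorithm 1 for $K=\lceil H\log(2H/\varepsilon)\rceil$ rounds with $w_k=(1-\gamma^k)(H-\varepsilon/2)$. Use Lemma 1(b) with $\delta'=\delta/(SAK)$. We have $w_{k+1}=1+\gamma w_k-2e$, so with probability at least $1-\delta$, Lemma 2 applies with $\kappa_k=2e$. Both errors are then at most $H-w_K\le\varepsilon$. The number of samples is $O\big(SAKp^{-1}\log(2/(p\delta'))\big)$, as required. $\square$

## Appendix C: Proof of Theorem 6

Let $e=3\varepsilon/\gamma\le1/2$ and $h(q)=H-\rho(X_{q,H})$. Then $h(0)=0$ and $h(q)\ge qH$. For $q>0$, (2) gives
$$h(q)\ge\inf_{\eta\in[0,H]}\big\{g(H-\eta)+q\,|u(-\eta)|\big\}.\tag{10}$$

We first find $\bar q\in(0,1/2]$ and $\bar h$ with
$$h(\bar q)\ge\bar h\ge e,\qquad\bar h^2/\bar q\ge c'\Lambda(e),$$
where $c'>0$ depends only on $H$.

If $\Lambda(e)\le1+4H^2$, take $\bar q=\bar h=1/2$.

Otherwise, choose $y$ with $g(H-y)\ge e$ and $g(H-y)|u(-y)|\ge(\Lambda(e)-1)/2>2H^2$. Set $\bar h=g(H-y)\le H$ and $\bar q=\bar h/|u(-y)|\le1/2$. In (10) at $q=\bar q$, the first term is at least $\bar h$ when $\eta\le y$, and the second is at least $\bar h$ when $\eta\ge y$. So $h(\bar q)\ge\bar h$, and $\bar h^2/\bar q\ge(\Lambda(e)-1)/2\ge\Lambda(e)/4$.

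Now let $m=\lfloor\bar h/e\rfloor$ and
$$d=\frac{\bar q}{m^2}\le\frac{4e^2}{c'\Lambda(e)}.$$
By telescoping, some $j\in\{0,\dots,m-1\}$ satisfies $h((j+1)^2d)-h(j^2d)\ge e$.

Apply Lemma 5 with $n=(S-2)A$ pairs of reward $0$. Each moves either to $s^B$ or to an absorbing state of reward $1$. In $M_z$, the value $Q^*(z)$ is larger by at least $\gamma e=3\varepsilon$ than its value in $M_0$. It exceeds the Q-values of the other actions at the same state by the same amount.

Suppose $T\le n/(144d)$. Then (8) rules out policy learning at accuracy $\varepsilon$. Value learning at accuracy $\varepsilon$ would force $\mathrm{TV}(\mathbb P_0,\mathbb P_z)\ge1-2\delta$ for every $z$, contradicting Lemma 5. Hence $T>n/(144d)$, which is the claimed bound. $\square$
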